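# On the Exact Power of Adversary Trees in Function Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Long, Maass and Woeginger proved that the optimal total loss in on-line function learning equals the value of the best binary adversary tree, provided that the loss is discrete or is a continuous nondecreasing function of distance on the real line. We determine what happens for other losses, and for trees with any branching number $k$.

For every loss function that satisfies their nondegeneracy condition and vanishes somewhere, the worst ratio between the learning complexity and the value of $k$-ary trees is exactly a geometric "expansion constant" of the loss. No metric, convexity, continuity or boundedness is assumed. In particular, we obtain a necessary and sufficient condition for their identity to hold.

We also compute the ratio in the standard cases. For the quadratic loss on $\mathbb R^d$ it is $kd/((k-1)(d+1))$ when $k\le d+1$. We give exact values for randomized multiclass prediction, for the worst norm in each dimension and for $\ell_1$, and sharp asymptotics for the other $\ell_p$ norms.

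**Keywords:** On-line learning, function learning, adversary trees, Helly-type theorems

## 1. Introduction

We study on-line learning of functions in the worst case. An unknown target $f$ is taken from a known class $\mathcal F$ of functions from $X$ to $Y$. In each round the learner commits to an action for every point of $X$. The environment then picks a point $x$ and reveals $f(x)$, and the learner pays $\ell(a,f(x))$, where $a$ is its action at $x$. The best total loss that can be guaranteed is denoted by $\text{LC-ARB}_\ell(\mathcal F)$.

For concepts, Littlestone (1988) expressed this quantity through binary trees. The main theorem of Auer, Long, Maass and Woeginger (1995, Theorem 1) extends his result to functions. It states that
$$\text{LC-ARB}_\ell(\mathcal F)=\mathrm{ADV}^2_\ell(\mathcal F),$$
where the right side is the loss that can be forced by an adversary who announces the next point, and two possible answers, before the learner moves. The theorem covers the discrete loss, and the losses $L(|a-y|)$ on the real line with $L$ continuous and nondecreasing. It does not apply to vector-valued functions or to general cost matrices.

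Exact descriptions by trees have since been found in other special settings. The discrete loss was treated again by Daniely, Sabato, Ben-David and Shalev-Shwartz (2015), and randomized prediction of two labels by Filmus, Hanneke, Mehalel and Moran (2023). For the zero-one loss with set-valued feedback, Raman, Subedi and Tewari (2024) showed that the branching can be limited to the Helly number of the feedback sets. They also connected Helly numbers with scale-sensitive dimensions for regret (Raman, Subedi and Tewari, 2023). The idea that a Helly property limits the branching is theirs.

The closest result for general losses is due to Attias, Hanneke, Kalavasis, Karbasi and Velegkas (2023); see also Doron-Arad, Mehalel and Mossel (2026). Their binary trees determine the learning complexity within a factor 2 for metric losses, and within a larger factor under a relaxed triangle inequality. These works do not determine for which losses the identity above holds, or the size of the gap for a given loss.

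In Section 2, we answer both questions. We attach to each loss a number $\kappa_k(\ell)$, whose definition does not mention learning, and prove that
$$\mathrm{ADV}^k_\ell(\mathcal F)\le \text{LC-ARB}_\ell(\mathcal F)\le \kappa_k(\ell)\,\mathrm{ADV}^k_\ell(\mathcal F).$$
The main point is that the constant is optimal for each individual loss. For normed spaces and $k=2$ it is the expansion constant of Grünbaum (1959, 1960). We then apply the theorem to randomized prediction and to metric losses.

In Section 3, we compute the constant for vector-valued functions. For example, under the quadratic loss on $\mathbb R^d$, branching $d+1$ is necessary and sufficient for equality, while branching $k$ loses at most a factor $k/(k-1)$ in every dimension.

## 2. Adversary Trees for Arbitrary Loss Functions

Let $X$, $Y$ and $A$ be nonempty sets, let $\ell:A\times Y\to[0,\infty)$, and let $\mathcal F\subseteq Y^X$ be nonempty. In round $s$, a deterministic learner chooses $h_s\in A^X$ on the basis of the earlier examples. It then receives an example $\langle x_s,f(x_s)\rangle$ of the target $f\in\mathcal F$. We define $\text{LC-ARB}_\ell(\mathcal F)$ as the infimum, over learners, of the supremum of $\sum_s\ell(h_s(x_s),f(x_s))$ over targets and sequences of points.

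We assume throughout that
$$\inf_{a\in A}\ell(a,y)=0\quad\text{for every }y\in Y.\tag{+}$$
This is the condition of Auer et al. (1995), once labels that no target takes have been discarded. If it fails for a value of some target, then repeating one example forces infinite loss.

For a class $\mathcal G$ we write $\mathcal G_{x,y}=\{f\in\mathcal G:f(x)=y\}$.

**Definition.** A *$k$-ary adversary tree* $\mathcal U$ for $\mathcal F$ is a finite rooted tree in which each node $\nu$ carries a nonempty class $\mathcal F_\nu$, and the root carries $\mathcal F$. An inner node $\nu$ also carries a point $x_\nu$. It has between 2 and $k$ outgoing edges, with labels $\langle A_i,y_i\rangle$. The sets $A_i$ are nonempty and partition $A$, the $y_i$ are distinct, and the $i$th child carries $(\mathcal F_\nu)_{x_\nu,y_i}$.

The loss of the $i$th edge is $\inf_{a\in A_i}\ell(a,y_i)$. Let $\mathrm{INF}_\ell(\mathcal U)$ be the least total loss of a path from the root to a leaf, and let $\mathrm{ADV}^k_\ell(\mathcal F)$ be the supremum of $\mathrm{INF}_\ell(\mathcal U)$ over all such trees.

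For $k=2$ this is the definition of Auer et al. Passing to a subclass cannot increase $\mathrm{ADV}^k_\ell$. Moreover, the points along a path are distinct, since the functions at an inner node $\nu$ do not all agree at $x_\nu$.

**Definition.** A *profile* is a bounded function $r:S\to[0,\infty)$ on a nonempty set $S\subseteq Y$. It is *attainable on* $T\subseteq S$ if for every $\delta>0$ some $a\in A$ satisfies
$$\ell(a,y)\le r(y)+\delta\quad\text{for all }y\in T.$$
It is *attainable* if this holds for $T=S$, and *$k$-attainable* if it holds whenever $|T|\le k$. The *$k$th expansion constant* of $\ell$ is
$$\kappa_k(\ell)=\inf\{c\ge1:\ cr\text{ is attainable for every $k$-attainable profile }r\},$$
with $\inf\emptyset=\infty$.

Since profiles are bounded, a finite infimum is a minimum. One may think of $r(y)$ as the radius of a ball around $y$. If any $k$ of the balls meet, then $\kappa_k(\ell)$ is a factor by which it suffices to expand them so that they all meet.

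**THEOREM 1** *Let $k\ge2$, and let $\ell$ satisfy $(+)$.*

*(a) For every class $\mathcal F$ we have $\mathrm{ADV}^k_\ell(\mathcal F)\le\text{LC-ARB}_\ell(\mathcal F)$. If $\kappa_k(\ell)<\infty$, then also*
$$\text{LC-ARB}_\ell(\mathcal F)\le\kappa_k(\ell)\,\mathrm{ADV}^k_\ell(\mathcal F).$$

*(b) Suppose that $\ell(a_0,y_0)=0$ for some $a_0,y_0$. If $1\le c<\kappa_k(\ell)$ and $M\ge0$, then there are a domain $X$ and a class $\mathcal F\subseteq Y^X$ with $\mathrm{ADV}^k_\ell(\mathcal F)<\infty$ and*
$$\text{LC-ARB}_\ell(\mathcal F)>c\,\mathrm{ADV}^k_\ell(\mathcal F)+M.$$

*In particular, for a loss as in (b), the identity $\text{LC-ARB}_\ell=\mathrm{ADV}^k_\ell$ holds for all classes if and only if $\kappa_k(\ell)=1$.*

**Remark.** The gap need not be visible in a single round. Let $Y=\{1,2,3\}$, and take six actions with loss vectors
$$(0,9,9),\ (9,0,9),\ (9,9,0),\ (1,2,4),\ (1,3,3),\ (2,2,3).$$
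Binary trees are exact for every class on a one-point domain; for the full class both quantities equal 3. However, the profile $r=(1,2,3)$ is 2-attainable, and $cr$ is attainable only for $c\ge4/3$. To prove (b) we must therefore build classes in which different answers leave prescribed amounts of work for later rounds.

**Proof of Theorem 1:** We write $\mathrm{ADV}$ for $\mathrm{ADV}^k_\ell$. One can *walk* through a tree $\mathcal U$ by choosing an action $a$ at the current inner node and following the edge $\langle A_i,y_i\rangle$ with $a\in A_i$. We say that this step *costs* $\ell(a,y_i)$. Every walk from the root to a leaf costs at least $\mathrm{INF}_\ell(\mathcal U)$.

We start with **part (a)**. Against a given learner, the environment walks through $\mathcal U$ with the actions $h_s(x_\nu)$ and presents the examples it meets. These are consistent with any function at the leaf it reaches. This proves the first inequality.

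For the second we may assume that $\mathrm{ADV}(\mathcal F)<\infty$. We use the algorithm of Auer et al. with a rescaled potential. The following lemma takes the place of their analysis of the real line.

**LEMMA 1** *Let $\emptyset\ne\mathcal G\subseteq\mathcal F$ and $x\in X$. Then*
$$r_{\mathcal G,x}(y)=\mathrm{ADV}(\mathcal G)-\mathrm{ADV}(\mathcal G_{x,y})$$
*is a $k$-attainable profile on $\{f(x):f\in\mathcal G\}$.*

**Proof of Lemma 1:** The function $r=r_{\mathcal G,x}$ takes values in $[0,\mathrm{ADV}(\mathcal G)]$. Suppose that it is not attainable on a set $T$ with $|T|\le k$. Then for some $\delta>0$ we can assign to each action $a$ a label $y\in T$ with $\ell(a,y)>r(y)+\delta$. Let $y_1,\dots,y_j$ be the labels that are used, and let $A_i$ be the set of actions assigned to $y_i$. By $(+)$ we have $j\ge2$.

Form a root with point $x$ and edges $\langle A_i,y_i\rangle$. Below the $i$th edge place a tree for $\mathcal G_{x,y_i}$ of value at least $\mathrm{ADV}(\mathcal G_{x,y_i})-\delta/2$. Every path in the resulting tree has loss at least $\mathrm{ADV}(\mathcal G)+\delta/2$, which is impossible. ■

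Fix $\varepsilon>0$, and let $\mathcal G_s$ be the set of functions in $\mathcal F$ that are consistent with the examples before round $s$. By Lemma 1, the learner can choose each $h_s(x)$ so that
$$\ell(h_s(x),y)\le\kappa_k(\ell)\,r_{\mathcal G_s,x}(y)+\varepsilon2^{-s}$$
for all possible answers $y$. Its loss in round $s$ is then at most
$$\kappa_k(\ell)\big(\mathrm{ADV}(\mathcal G_s)-\mathrm{ADV}(\mathcal G_{s+1})\big)+\varepsilon2^{-s}.$$
Summing over $s\ge1$ and letting $\varepsilon\to0$ proves (a).

We turn to **part (b)**. Since $c<\kappa_k(\ell)$, there are a $k$-attainable profile $r$ on a set $S$ and a $\delta>0$ such that every action $a$ has $\ell(a,y)>cr(y)+2c\delta$ for some $y\in S$. Put
$$w=r+\delta,\qquad W=\sup w,\qquad c'=c(1+\delta/W)>c.$$
Then $\delta\le w\le W$, and the following hold.

**(P1)** For any $k$ or fewer labels in $S$, some action $a$ has $\ell(a,y)\le w(y)$ for each of these labels $y$.

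**(P2)** For every action $a$, some $y\in S$ has $\ell(a,y)\ge c'w(y)$.

We will give the environment a budget $\alpha$ and charge it $w(y)$ for the answer $y$. The number of rounds then depends on the answers, so we arrange the domain as a tree. The difficulty is that a target must also have values away from its own branch, and these must be of almost no use to a $k$-ary adversary.

Fix $\alpha>0$ and an integer $m\ge1$. A *block* is an element of $S^m$, and a *word* is a finite sequence of blocks. The *weight* of a word is the sum of $w$ over its letters, counted with multiplicity. A word is *open* if its weight is less than $\alpha$. It is *final* if it is not open but becomes open when its last block is removed. A final word has fewer than $\alpha/(m\delta)+1$ blocks.

Let
$$X=\{(u,i):u\text{ is open},\ 1\le i\le m\}.$$
A point $(u,i)$ *lies on* a final word $b$ if $u$ is a prefix of $b$. In that case let $f_b(u,i)$ be the $i$th letter of the block that follows $u$ in $b$. At all other points let $f_b$ take a value $z_b\in Y$, which we choose below. Set $\mathcal F=\{f_b:b\text{ is final}\}$. For every final word $b$,
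$$\sum_{x\text{ lies on }b}w(f_b(x))<\alpha+mW.\tag{2.1}$$

Whatever the values $z_b$ are, we have
$$\text{LC-ARB}_\ell(\mathcal F)\ge c'\alpha.\tag{2.2}$$
To see this, let the environment start with the empty word $u$. It presents $(u,1),\dots,(u,m)$, answers according to (P2), and appends the block of answers to $u$. It repeats this until it reaches a final word $b$. All answers agree with $f_b$, and the learner has lost at least $c'$ times the weight of $b$.

It remains to choose the $z_b$ so that every $k$-ary tree $\mathcal U$ for $\mathcal F$ has a cheap walk.

**Case 1: $S$ is finite.** Set $z_b=y_0$ for all $b$, and put $C=\max_{y\in S}\ell(a_0,y)$. During a walk, call a word $u$ *confirmed* once a label other than $y_0$ has been received at some point $(u,i)$. From then on, $u$ is a prefix of every $b$ for which $f_b$ is consistent with the walk.

Suppose that the walk is at a node with point $(u,i)$. If $u$ is not confirmed, we choose $a_0$. If $u$ is confirmed, then all labels on the outgoing edges belong to $S$, and we choose the action given for them by (P1).

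Let $f_b$ belong to the leaf that we reach. The steps at confirmed words occur at distinct points that lie on $b$. By (2.1), together they cost at most $\alpha+mW$. Any other step either costs 0, or costs at most $C$ and confirms a new proper prefix of $b$. Hence
$$\mathrm{ADV}(\mathcal F)\le\Big(1+\frac{C}{m\delta}\Big)\alpha+mW+C.$$
Choose $m$ so that $c(1+C/(m\delta))<c'$. The claim then follows from (2.2) for large $\alpha$.

**Case 2: $S$ is infinite.** Now $\ell(a_0,\cdot)$ may be unbounded on $S$. We instead use a version of the familiar device of encoding the target in a label (see, e.g., Bartlett, Long and Williamson, 1996).

Take $m=1$, and well-order $S$ so that every proper initial segment has cardinality less than $|S|$. Choose distinct labels $z_b\in S$ such that $z_b$ is larger than every letter of $b$. This can be done by transfinite recursion. There are at most $|S|$ final words, so they can be listed with fewer than $|S|$ predecessors each, and then fewer than $|S|$ labels are excluded at every stage.

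All values of all functions now belong to $S$, so we can use (P1) at every step of the walk. If $\mathcal U$ has no inner node, the walk costs 0. Otherwise let $\nu$ be the last inner node on the walk. Its class contains two different functions $f_b$ and $f_{b'}$, say with $z_b<z_{b'}$.

These two functions agree at every point $x$ visited before $\nu$. Hence $f_{b'}(x)=f_b(x)\le z_b<z_{b'}$, which shows that $x$ lies on $b'$. By (2.1), the steps before $\nu$ cost at most $\alpha+W$. The last step costs at most $W$. Thus $\mathrm{ADV}(\mathcal F)\le\alpha+2W$, and the claim again follows from (2.2) for large $\alpha$. ■

Cases (i) and (ii) of the next corollary are the theorem of Auer et al. Recall that a metric space $(Y,\ell)$ is *hyperconvex* if closed balls with centers $y_i$ and radii $r_i$ have a common point whenever $\ell(y_i,y_j)\le r_i+r_j$ for all $i,j$ (Aronszajn and Panitchpakdi, 1956).

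**COROLLARY 1** *Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing with $L(0)=0$. Under $(+)$, the identity $\text{LC-ARB}_\ell=\mathrm{ADV}^k_\ell$ holds for all classes in each of these cases:*

*(i) $k=2$, and $\ell$ is the discrete (zero-one) loss on $A=Y$;*

*(ii) $k=2$, $A,Y\subseteq\mathbb R$, and $\ell(a,y)=L(|a-y|)$ with $L$ continuous;*

*(iii) $k=d+1$, $A=Y$ is closed and convex in a $d$-dimensional normed space, and $\ell(a,y)=L(\|a-y\|)$ with $L$ left-continuous;*

*(iv) $k=2$, and $\ell$ is a hyperconvex metric on $A=Y$.*

*Conversely, for $L(|a-y|)$ on $A=Y=\mathbb R$, the identity fails for every $k$ if $L$ is not left-continuous. For $\|a-y\|$ on $A=Y=\mathbb R^d$, it holds with $k=2$ if and only if the unit ball is a parallelotope.*

**Proof:** Let $r$ be a $k$-attainable profile on $S$, and let $\delta>0$. In (i), at most one label has $r(y)<1$. We play that label if it exists, and any label otherwise.

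In (ii), let $\bar A$ be the closure of $A$. The sets $\{t\in\bar A:L(|t-y|)\le r(y)+\delta\}$ are pairwise intersecting intervals of the linear order $\bar A$. Each is compact or equal to $\bar A$, so they have a common point $t$. The function $\min\{L,\sup r+3\delta\}$ is bounded, monotone and continuous, hence uniformly continuous. Therefore any $a\in A$ close enough to $t$ has $\ell(a,y)\le r(y)+2\delta$ on $S$.

In (iii), the sets $\{a\in A:\ell(a,y)\le r(y)+\delta\}$ are convex, and each is compact or equal to $A$. Helly's theorem gives a common point. Case (iv) follows from the triangle inequality and the definition.

Suppose now that $L(z-)<L(z)$ for some $z>0$. The constant profile $L(z-)$ on $(-z,z]$ is attainable on every finite set. It is not attainable, since every real number has distance at least $z$ from some point of $(-z,z]$. So $\kappa_k(\ell)>1$.

Finally, for a norm on $\mathbb R^d$, compactness shows that $\kappa_2=1$ if and only if pairwise intersecting closed balls always have a common point. By the theorem of Nachbin (1950), this holds exactly when the unit ball is a parallelotope. ■

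### Application 1: Randomized prediction with many labels

Let $A$ be the set of discrete probability distributions on $Y$, and let $\ell(a,y)=1-a(y)$. Then $\text{LC-ARB}_\ell(\mathcal F)$ is the optimal expected number of mistakes of a randomized learner whose coins are hidden from the environment. For two labels, binary trees describe it exactly (Filmus et al., 2023). In general we have the following.

**THEOREM 2** *If $n=|Y|\ge k\ge2$, then $\kappa_k(\ell)=\frac{k}{k-1}\big(1-\frac1n\big)$, where $1/n=0$ for infinite $Y$.*

**Proof:** Let $c$ be the stated value. The constant profile $1-1/k$ on $Y$ is $k$-attainable, and no constant below $1-1/n$ is attainable. Thus $\kappa_k(\ell)\ge c$.

Conversely, let $r$ be $k$-attainable on $S$. Then $\sum_{y\in T}(1-r(y))\le1$ whenever $|T|\le k$. Hence the mean of $r$ on any larger finite set is at least $1-1/k$. For sets of either size it follows that $\sum_{y\in T}(1-cr(y))\le1$. So some distribution $a$ has $a(y)\ge1-cr(y)$ for all $y\in S$. ■

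### Application 2: Metric losses

The factor 2 for metrics, which appears in the work of Attias et al. (2023), is a bound on the expansion constant. For the Hamming loss, no fixed branching number improves it uniformly in the dimension.

**THEOREM 3** *If $\ell$ is a metric on $A=Y$, then $\kappa_k(\ell)\le2$. For the Hamming metric on $\{0,1\}^d$,*
$$\kappa_k(\ell)\ge\frac{2}{1+2\sqrt{(\ln k)/d}}.$$

**Proof:** A 2-attainable profile satisfies $\ell(y',y)\le r(y')+r(y)$. If $r(y')\le\inf r+\delta$, then $\ell(y',y)\le2r(y)+\delta$ for all $y\in S$. This proves the upper bound.

By Hoeffding's inequality, a uniformly random point of $\{0,1\}^d$ has distance more than $d/2+\sqrt{d\ln k}$ from a given point with probability at most $k^{-2}$. So this constant profile is $k$-attainable. On the other hand, every action has distance $d$ from its complement. ■

## 3. Learning Vector-Valued Functions

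Let $A=Y=V$ be a real normed space of finite dimension $d$. We write $\kappa_k(V)$ for the expansion constant of the loss $\|a-y\|$. By compactness, a profile is attainable on $T$ exactly when the closed balls $B(y,r(y))$, $y\in T$, have a common point. It follows that the loss $\|a-y\|^s$ has constant $\kappa_k(V)^s$ for every $s>0$. By Theorem 1, computing these constants determines the worst ratio between the learning complexity and the value of $k$-ary trees.

Our upper bounds use the usual optimality condition for a smallest enclosing ball, adapted to unequal radii.

**Definition.** A *critical family with ratio $c>1$* consists of $n\le d+1$ balls $B(y_i,\rho_i)$ with $\rho_i>0$, linear functionals $g_i$ of norm 1, and weights $\mu_i>0$ with sum 1. We require that any $k$ or fewer of the balls meet, and that
$$g_i(y_i)=\|y_i\|=c\rho_i,\qquad\sum_i\mu_ig_i=0.$$
The balls need not be distinct. We write $\bar\rho=\sum_i\mu_i\rho_i$.

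**LEMMA 2** *If $\kappa_k(V)>c_0\ge1$, then there is a critical family with ratio $c>c_0$.*

**Proof:** Some family of $k$-wise intersecting balls has no common point after expansion by $c_0$. By compactness we may take the family to be finite, and may increase its radii slightly so that they are positive. The convex function $a\mapsto\max_i\|a-y_i\|/\rho_i$ then has a minimum $c>c_0$. Translate a minimizer to 0.

The subdifferential at 0 contains 0. It is the convex hull of the functionals $-g/\rho_i$ with $\|g\|=1$ and $g(y_i)=\|y_i\|=c\rho_i$. By Carathéodory's theorem, $d+1$ of these suffice to represent 0. Rescaling their coefficients gives the weights. ■

To bound $\kappa_k(V)$ from above, it therefore suffices to bound the ratio of a critical family.

### 3.1. Ranges of fixed dimension

**THEOREM 4** *Let $2\le k\le d+1$.*

*(a) For the Euclidean norm, $\displaystyle\kappa_k(\ell_2^d)^2=\frac{kd}{(k-1)(d+1)}$.*

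*(b) The maximum of $\kappa_k(V)$ over all $d$-dimensional spaces is $\displaystyle\min\Big\{\frac{2d}{d+1},\frac{d}{k-1}\Big\}$.*

As geometric statements, the cases $k=2$ go back to Grünbaum (1959). For balls of equal radius, see Henk (1992) for (a) and Brandenberg and König (2013) for (b). We use their extremal examples. Theorem 1 requires upper bounds for unequal radii, which we prove here.

**Proof:** We begin with (a). Take a critical family, and identify $g_i$ with the unit vector $u_i=y_i/\|y_i\|$. Let $t_m$ be the least squared norm of a convex combination of at most $m$ of the $u_i$. Thus $t_{d+1}=0$.

If $a\in B(y_i,\rho_i)$, then $a\ne0$ and
$$2c\rho_i\langle a,u_i\rangle\ge\|a\|^2+(c^2-1)\rho_i^2\ge2\|a\|\rho_i\sqrt{c^2-1}.$$
Hence $\langle a/\|a\|,u_i\rangle\ge\sqrt{1-c^{-2}}$, whatever the radius is. Since any $k$ balls meet, we get $t_k\ge1-c^{-2}$.

Next we claim that, for $m\ge3$,
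$$1-t_{m-1}\ge(1-t_m)\frac{m(m-2)}{(m-1)^2}.\tag{3.1}$$
Let $v=\sum_i\lambda_iu_i$ attain $t_m$. If fewer than $m$ weights are positive, then $t_{m-1}=t_m$ and the claim is clear. Otherwise choose $j$ with $0<\lambda_j\le1/m$. Minimality gives $\langle u_j-v,v\rangle=0$, so $\|u_j-v\|^2=1-t_m$. The vector $v-\frac{\lambda_j}{1-\lambda_j}(u_j-v)$ is a convex combination of $m-1$ of the $u_i$. Its squared norm is at most $t_m+(1-t_m)/(m-1)^2$, which proves (3.1).

Applying (3.1) for $m=k+1,\dots,d+1$ yields
$$c^{-2}\ge1-t_k\ge\frac{(k-1)(d+1)}{kd}.$$

For the lower bound, consider the standard basis vectors $e_1,\dots,e_{d+1}$ in the $d$-dimensional affine space $H=\{x\in\mathbb R^{d+1}:\sum_ix_i=1\}$. The smallest ball containing $j$ of them has squared radius $1-1/j$. Comparing $j=k$ with $j=d+1$ proves (a).

For (b), again take a critical family. For $i\ne j$ we have $g_i(y_i-y_j)\le\rho_i+\rho_j$. Multiplying by $\mu_i$ and summing over $i\ne j$ gives
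$$(c-1)\bar\rho\le(1-2\mu_j)\rho_j.$$
In particular $\mu_j<1/2$ for all $j$. Multiply by $\mu_j/(1-2\mu_j)$ and sum over $j$. By Jensen's inequality,
$$1\ge(c-1)\sum_j\frac{\mu_j}{1-2\mu_j}\ge(c-1)\frac{n}{n-2}.$$
Thus $c\le2-2/n\le2d/(d+1)$.

For the other upper bound, consider $m\ge3$ balls $B(y_i,\rho_i)$, where $\rho_1$ is the smallest radius. Suppose that for each $j$ some point $a_j$ belongs to all of them except possibly the $j$th. Put $a=(\sum_{j\ne1}a_j-y_1)/(m-2)$. Then
$$(m-2)(a-y_1)=\sum_{j\ne1}(a_j-y_1),$$
$$(m-2)(a-y_i)=(a_i-y_1)+\sum_{j\ne1,i}(a_j-y_i)\qquad(i\ne1).$$
So $\|a-y_i\|\le\frac{m-1}{m-2}\rho_i$ for all $i$. Using this for $m=k+1,\dots,d+1$, we see that expansion by $d/(k-1)$ makes a $k$-wise intersecting family $(d+1)$-wise intersecting. Helly's theorem then gives a common point.

For the lower bound we may assume that $k\le d$. Give $H$ the maximum norm, and put $\rho=\max\{\frac12,\frac{k-1}{d+1}\}$. For a set $T$ of $k$ indices, consider the point of $H$ with coordinates $1-\rho$ on $T$ and
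$$\tau=\frac{1-k(1-\rho)}{d+1-k}$$
elsewhere. We have $0\le1-\rho\le\rho$ and $|\tau|\le\rho$, so this point is within $\rho$ of each $e_i$ with $i\in T$. Every point of $H$ has a coordinate that is at most $1/(d+1)$, and hence has distance at least $d/(d+1)$ from some $e_i$. The resulting ratio is the claimed one. ■

### 3.2. Bounds that do not depend on the dimension

Theorem 4(b) shows that, for some norms, branching about $d/2$ is no better than branching 2. The $\ell_p$ norms behave differently. Put
$$\kappa_k(p)=\sup_d\kappa_k(\ell_p^d).$$
By Corollary 1, $\kappa_k(\infty)=1$.

For $1<p<\infty$ let $q=p/(p-1)$. Write $v^{\langle s\rangle}=\operatorname{sgn}(v)|v|^s$. For $1<q<2$ define
$$C_q=\sup_{v\in\mathbb R}\big(|v-1|^q-|v|^q+qv^{\langle q-1\rangle}\big).$$
This is finite, because the expression tends to 0 as $|v|\to\infty$. It is the constant in the sharp von Bahr–Esseen inequality (Pinelis, 2015).

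**THEOREM 5** *(a) Let $\beta_k=\mathbf E|\sigma_1+\dots+\sigma_k|/k$, where the $\sigma_i$ are independent uniform signs. Then for all $k\ge2$,*
$$\kappa_k(1)=\frac1{1-\beta_k}.$$

*(b) For fixed $1<p\le2$ and $k\to\infty$,*
$$\kappa_k(p)=1+\frac{1+o(1)}{2(p-1)k}.$$

*(c) For fixed $2<p<\infty$ and $k\to\infty$,*
$$\kappa_k(p)=1+\Big(\frac{C_q}{q}+o(1)\Big)k^{-1/(p-1)}.$$

Recall that $\beta_k\sim\sqrt{2/(\pi k)}$. Thus the branching needed to determine the learning complexity within a factor $1+\varepsilon$, in all dimensions, has order $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\varepsilon^{-(p-1)}$ in the three cases.

For the upper bounds we sample $k$ balls at random. This is a form of Maurey's empirical method; for related dimension-free theorems of Helly type, see Adiprasito, Bárány, Mustafa and Terpai (2020).

The lower bounds reduce to one dimension. For a real random variable $\xi$ with finitely many values and independent copies $\xi_1,\xi_2,\dots$, put
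$$R(\xi)=\min_a\mathbf E|\xi-a|^p,\qquad R_k(\xi)=\mathbf E\min_a\frac1k\sum_{i=1}^k|\xi_i-a|^p.$$

**LEMMA 3** *For $1\le p<\infty$ we have $R(\xi)\le\kappa_k(p)^pR_k(\xi)$.*

**Proof:** Let $n\ge k$. Regard $\xi_1,\dots,\xi_n$ as points in $L_p$ of a finite probability space, which is isometric to some $\ell_p^d$. Given a set $T$ of $k$ indices, let $a$ be, pointwise, the smallest minimizer of $\sum_{i\in T}|\xi_i-a|^p$. By symmetry, $\mathbf E|\xi_i-a|^p=R_k(\xi)$ for each $i\in T$.

Hence some point of $L_p$ is within $\kappa_k(p)R_k(\xi)^{1/p}$ of all the $\xi_i$. Averaging gives $R_n(\xi)\le\kappa_k(p)^pR_k(\xi)$. Finally, $R_n(\xi)\to R(\xi)$ by the law of large numbers, since the minimum is a bounded continuous function of the empirical frequencies. ■

**LEMMA 4** *For $1<p\le2$ we have $\kappa_k(p)^2\le1+\frac{q-1}{k-1}$. For $2<p<\infty$ we have $\kappa_k(p)^q\le1+C_q(k-1)^{1-q}$.*

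**Proof:** Take a critical family in $\ell_p^d$. Draw independent indices $I_1,\dots,I_k$, each equal to $i$ with probability proportional to $\mu_i\rho_i^{1-p}$. Define random vectors in $\ell_q^d$ by
$$Z_j=\rho_{I_j}^{\,p-1}g_{I_j},\qquad D_j=Z_j-\frac1{k-1}\sum_{l\ne j}Z_l,$$
and put $\gamma=\mathbf E\rho_{I_1}^p=\mathbf E\|Z_1\|_q^q$. Then $\mathbf EZ_j=0$, $\sum_jD_j=0$, and $\mathbf E\,D_j(y_{I_j})=c\gamma$.

Let $a$ be a common point of the sampled balls. By Hölder's inequality,
$$kc\gamma=\mathbf E\sum_jD_j(y_{I_j}-a)\le k\big(\mathbf E\|D_1\|_q^q\big)^{1/q}\gamma^{1/p}.$$
Thus
$$c^q\le\frac{\mathbf E\|D_1\|_q^q}{\mathbf E\|Z_1\|_q^q}.\tag{3.2}$$

We bound the numerator one coordinate at a time. Let $U,U'\in L_q$ be independent real random variables with $\mathbf EU'=0$. For $q\ge2$, an inequality of Rio (2009) states that
$$\|U+U'\|_{L_q}^2\le\|U\|_{L_q}^2+(q-1)\|U'\|_{L_q}^2.$$
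For $1<q<2$, the definition of $C_q$ and homogeneity give $|x+z|^q\le|x|^q+qx^{\langle q-1\rangle}z+C_q|z|^q$. Hence
$$\mathbf E|U+U'|^q\le\mathbf E|U|^q+C_q\mathbf E|U'|^q.$$
Apply the appropriate inequality $k-1$ times to each coordinate of $D_1$, sum the $q$th moments, and use (3.2). ■

**Proof of Theorem 5:** For **(a)**, let $\Phi$ be the distribution function of $\xi$. Taking $a$ to be a median shows that
$$R(\xi)=\int\min\{\Phi(t),1-\Phi(t)\}\,dt.$$
The same formula for the empirical distribution gives $R_k(\xi)=\int\psi(\Phi(t))\,dt$. Here $\psi(\theta)=\mathbf E\min\{N,k-N\}/k$, where $N$ is binomial with parameters $k$ and $\theta$.

The function $\psi$ is a Bernstein polynomial of a concave function, and is therefore concave. It vanishes at 0 and 1, and $\psi(1/2)=(1-\beta_k)/2$. So $\psi(\theta)\ge(1-\beta_k)\min\{\theta,1-\theta\}$, and
$$R_k(\xi)\ge(1-\beta_k)R(\xi).\tag{3.3}$$
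Equality holds for a uniform sign, so Lemma 3 gives the lower bound.

For the upper bound, take a critical family in $\ell_1^d$, and draw indices $I,I_1,\dots,I_k$ independently from $\mu$. For every $a$ we have $\mathbf E\|y_I-a\|_1\ge\mathbf E\,g_I(y_I-a)=c\bar\rho$. The sampled balls meet, so summing (3.3) over the coordinates gives
$$\bar\rho\ge\mathbf E\min_a\frac1k\sum_j\|y_{I_j}-a\|_1\ge(1-\beta_k)c\bar\rho.$$
This proves (a).

The upper bounds in (b) and (c) follow from Lemma 4, since $q-1=1/(p-1)$.

For the lower bound in **(b)**, let $\xi$ be a uniform sign, so that $R(\xi)=1$. Let $\bar\xi$ be the mean of $k$ copies, and take $a=\bar\xi/(p-1)$. Taylor expansion gives, uniformly for $|\bar\xi|\le1$,
$$\frac{1+\bar\xi}2|1-a|^p+\frac{1-\bar\xi}2|1+a|^p=1-\frac{p\,\bar\xi^{\,2}}{2(p-1)}+O(|\bar\xi|^3).$$
We have $\mathbf E\bar\xi^{\,2}=1/k$ and $\mathbf E|\bar\xi|^3=O(k^{-3/2})$. Hence $R_k(\xi)\le1-\frac{p}{2(p-1)k}+O(k^{-3/2})$, and Lemma 3 proves (b).

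For the lower bound in **(c)**, we use a variable with a rare large value. Fix a finitely valued random variable $\omega$ with $\mathbf E\omega^{\langle p-1\rangle}=0$, and put
$$m=\mathbf E|\omega|^p,\qquad\varphi(t)=\mathbf E|\omega-t|^p-m,\qquad\varphi^*(u)=\max_t\,(ut-\varphi(t)).$$
The function $\varphi$ is strictly convex and grows faster than linearly, and $\varphi(0)=\varphi'(0)=0$. Therefore $\varphi\ge0$, $\varphi^*$ is continuous, and $\varphi^*(u)/u\to0$ as $u\to0$.

Fix $\lambda>0$, and put $s=k^{-1/(p-1)}$, so that $ks^p=s$. For large $k$, let $\xi$ equal 1 with probability $\lambda/k$, and equal $s\omega$ otherwise. Then
$$k\,\mathbf E|\xi-st|^p=\lambda|1-st|^p+s(1-\lambda/k)(m+\varphi(t)).$$
Using $|1-st|^p\ge1-pst$ and minimizing over $t$, we obtain
$$kR(\xi)\ge\lambda+s\big(m-\varphi^*(p\lambda)-o(1)\big).$$

To bound $R_k(\xi)$, let $t$ attain $\varphi^*(p)$. Choose $a=st$ if at least one of the $k$ copies takes the first alternative, and $a=0$ otherwise. The expected number of such copies is $\lambda$, and the probability that there is one is at most $\lambda$. Hence
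$$kR_k(\xi)\le\lambda|1-st|^p+s(m+\lambda\varphi(t))=\lambda+s\big(m-\lambda\varphi^*(p)+o(1)\big).$$
By Lemma 3,
$$\Lambda:=\liminf_{k\to\infty}k^{1/(p-1)}\big(\kappa_k(p)^p-1\big)\ge\varphi^*(p)-\varphi^*(p\lambda)/\lambda.$$
Letting $\lambda\to0$, we find that $\Lambda\ge pt-\varphi(t)$ for every real $t$.

It remains to choose $\omega$. Given a real number $z$ and $0<\eta<1$, let $\omega$ equal $z$ with probability $1-\eta$, and equal
$$z'=-z\big((1-\eta)/\eta\big)^{1/(p-1)}$$
with probability $\eta$. Then $\mathbf E\omega^{\langle p-1\rangle}=0$, so $\varphi(t)=\mathbf E\Delta(\omega,t)$, where
$$\Delta(z,t)=|z-t|^p-|z|^p+ptz^{\langle p-1\rangle}.$$
For fixed $t$ we have $\Delta(z',t)=O(1+|z'|^{p-2})$, so $\eta\Delta(z',t)\to0$ as $\eta\to0$. Thus $\Lambda\ge pt-\Delta(z,t)$ for all real $z$ and $t$.

Finally, take $z=v^{\langle q-1\rangle}$ and $t=z-(v-1)^{\langle q-1\rangle}$. Then
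$$pt-\Delta(z,t)=(p-1)\big(|v-1|^q-|v|^q+qv^{\langle q-1\rangle}\big).$$
Taking the supremum over $v$ gives $\Lambda\ge(p-1)C_q$. Since $(p-1)/p=1/q$, this proves (c). ■

## 4. Conclusion

We have shown that the power of $k$-ary adversary trees, over all function classes, is determined exactly by one constant of the loss function. The identity of Auer et al. is the case in which $k=2$ and this constant is 1. Among norms on $\mathbb R^d$, that case occurs only for the maximum norm, up to a linear change of coordinates. Theorems 2, 4 and 5 give the optimal replacement for the identity in the standard settings where it fails.

The assumption that the loss vanishes somewhere was used only in Case 1 of the proof of Theorem 1(b). We do not know whether $(+)$ alone suffices there.
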